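# Learning to Minimize Conditional Cost from Survivors Alone in Stochastic Shortest Paths with Dead-Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic shortest path problems with dead-ends, the SCC-SSP criterion of Roche, Watanabe, and Chanel fixes a minimum success probability and minimizes the mean cost of the successful runs. Solving it requires a model. But a drone that crashes may take its log with it, and the logs of the survivors do not determine the transition probabilities. We show that SCC-SSP, unlike penalty-based criteria, can be learned from such data, and we characterize the number of flights needed on each instance. We assume a finite MDP with positive integer costs and a budget, and allow a factor $1+\varepsilon$ on success probability and on cost.

The answer is a cut quantity $\ell$, defined relative to a fallback policy for unfamiliar states. Our algorithm knows neither the model nor $\ell$. It needs $1/\ell$ flights, plus a term depending only on the target, the accuracy and the budget, all multiplied by a factor polynomial in the numbers of states and actions and in $1/\varepsilon$, and only polylogarithmic in the horizon. On acyclic MDPs with a uniform fallback, every learner needs $\Omega(1/\ell)$ flights up to that additive term, even if it is given the model up to the names of the actions. On cyclic MDPs, where our training flights may outlast the budget, the same bound holds for horizon-limited learners that follow the fallback at unseen states. Some such restriction is unavoidable.

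## 1 Introduction

Planning with unavoidable dead-ends requires a criterion that weighs safety against efficiency. Roche, Watanabe, and Chanel (2026) argue that an operator of firefighting drones cares about two numbers: the fraction of drones that arrive, and the cost of those that do. Their Safety-constrained Conditional-Cost SSP (SCC-SSP) bounds the first and minimizes the second. Given the model, integer costs and a budget, they solve it exactly.

The resulting guarantee is only as good as the crash probabilities in the model, and these are the hardest to measure. If a lost drone leaves no record, the operator sees only the flights that succeeded. Transition frequencies computed from those flights describe a world in which nothing ever crashes. More data does not help, because a hazard at the start of a corridor and the same hazard at its end produce identical logs. Exploration is also harder. A drone that finds a new region teaches us nothing about it unless it also finds a way from there to the goal.

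We ask whether the flights that SCC-SSP drops from its objective can also be dropped from the data, and at what price. Suppose the operator wants success probability $p$ and conditional cost $\lambda$. Let $K$ be a set of familiar states that is insufficient for this target, and suppose drones follow a fixed fallback policy outside $K$. Progress requires a flight that leaves $K$ and still arrives. Call the best achievable probability of this event the *leak* of $K$, and let the *bottleneck* $\ell$ be the smallest leak of an insufficient set. We show that this is, up to a polynomial factor, the only obstacle.

Under integer costs and a budget $B$, we make four contributions:

- We show that penalty-based criteria cannot be learned from survivors within any constant factor, however many flights are made (Section 3).
- We give an algorithm that meets the target within factors $1+\varepsilon$ after $1/\ell+(1+B/\lambda)/(\varepsilon p)$ flights, times a factor polynomial in $|S|$, $|A|$ and $1/\varepsilon$ and polylogarithmic in the remaining parameters, including the horizon. On cyclic MDPs its training flights may exceed the budget (Section 4).
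- We prove a lower bound that matches up to this factor and the additive term. On acyclic MDPs with a uniform fallback, it holds for all learners, even those that know the model up to action names. On cyclic MDPs, it holds for horizon-limited learners that follow the fallback at unseen states (Section 3).
- We bound $\ell$ in several families of domains, and show that with cycles no algorithm can compete with all learners (Section 5).

## 2 Background and Related Work

### Definitions

A goal-oriented MDP $M=\langle S,A,T,c,\mathcal G\rangle$ has finite sets of states and actions, transition probabilities $T$, costs $c(s,a,s')$, absorbing goals $\mathcal G$, and an initial state $s_0\notin\mathcal G$. We write $n=|S|$ and $d=2n^2|A|$. A *dead-end* is a state from which no policy can reach $\mathcal G$. Policies may be randomized and history-dependent.

**Assumption 1** (Integer costs and budget)**.** *Costs of transitions from non-goal states are positive integers. A budget $B\in\mathbb N$ is given, and a trajectory is* successful *if it reaches $\mathcal G$ with total cost $C\le B$.*

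Let $P^\pi$ be the success probability of $\pi$ and let $V^\pi=\mathbb E^\pi[C\cdot\mathbf 1_{\rm succ}]$, so that the conditional cost is $V^\pi/P^\pi$. A policy *attains* $(p,\lambda)$ if

$$P^\pi\ge p\qquad\text{and}\qquad V^\pi\le\lambda P^\pi .$$

SCC-SSP asks for the least attainable $\lambda$ when $p$ is the operator's threshold.

We call $M$ *acyclic* if no trajectory repeats a state other than a goal or a dead-end. Recording the accumulated cost in the state turns any MDP into an acyclic one, the augmented MDP $M_B^+$ of Roche, Watanabe, and Chanel (2026).

### Related Work

**Criteria for Dead-Ends.** Finite penalties (Kolobov, Mausam, and Weld 2012), MCMP (Trevizan, Teichteil-Königsbuch, and Thiébaux 2017) and chance constraints (Hong et al. 2021) charge for failed trajectories. S3P (Teichteil-Königsbuch 2012), conditional expected rewards (Baier et al. 2017), SCC-SSP and the criterion of Schmid et al. (2026) do not. The guarantees in these works assume a known model.

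**Exploration with Complete Logs.** Growing a set of known states goes back to Kearns and Singh (2002). Lim and Auer (2012) explore incrementally reachable states, and Turchetta, Berkenkamp, and Krause (2016) also require a way back. Wang et al. (2020) and Zhang, Ji, and Du (2021) obtain episode counts polylogarithmic in the horizon. In all these settings the learner sees the outcome of every step it takes.

**Censored Data.** Goldberg and Kosorok (2012) and Park, Lu, and Yang (2025) study decisions under censoring or death, where the history before the loss is observed. Russo (2026) identifies the optimization problem solved by imitating successful trajectories. We know of no earlier instance-wise characterization of exploration when failed trajectories are lost entirely.

**Tools.** Comparison with an algorithm that knows the instance up to relabeling follows Valiant and Valiant (2016) and Grossman, Komargodski, and Naor (2020). Our edge weights have the form of a Doob transform. Regression on visit counts appears in Efroni, Merlis, and Mannor (2021), and the determinant potential comes from linear bandits (Dani, Hayes, and Kakade 2008). Lemma 2 uses the restart argument of Khas'minskii (1959).

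## 3 SCC-SSP with Survivor Feedback

### The Learning Problem

The learner knows $S$, $A$, $\mathcal G$, $s_0$ and $B$, but not $T$, $c$ or the dead-ends. In a *flight*, it chooses a policy and a step limit, and the policy is run from $s_0$. If a goal is reached within the limit, the learner receives the *log* of states, actions and costs. Otherwise it learns only that the flight failed. It finally outputs a policy. The target applies to this policy, not to the training flights.

### Why Penalty-Based Criteria Cannot Be Learned

The *penalized cost* of a policy is its expected cost until a goal or dead-end is reached, plus $D_f$ times its failure probability.

**Proposition 1.** *For every $D_f\ge0$ and $F\ge1$, there are two acyclic MDPs, in which all policies have the same success probability, such that on one of them any given learner's output has expected penalized cost at least $F$ times the optimum.*

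*Proof.* At $s_0$ the agent picks one of two routes. Each consists of three transitions with costs $1,L,1$, and $B=L+2$. Each route has one hazard, survived with probability $p$. In $M_j$, the hazard is on the first transition of route $j$ and on the last transition of the other route.

Every log has the same probability in $M_1$ and $M_2$, so the learner's output has the same law in both. In one of them, it takes the route with the late hazard with probability at least $1/2$. Its cost there is at least $(L+2)/2$, while the optimum is at most $1+p(L+1)+D_f$. Take $p$ small and $L$ large. □

Since all policies are equally safe, the example also applies to MCMP and to chance constraints. SCC-SSP escapes it because $P^\pi$ and $V^\pi$ depend only on the probabilities of logs.

### Structure of the Sample Complexity

Fix a horizon $H\ge B$ and a stationary *fallback* policy $\mu$, such as the uniform policy or a randomized heuristic. For $K\subseteq S\setminus\mathcal G$, a *$K$-policy* is a policy that plays $\mu$ at every non-goal state outside $K$. A trajectory *leaves* $K$ if it visits such a state.

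**Definition 1** (Leak)**.** *$\operatorname{leak}(K)$ is the largest probability, over $K$-policies, of leaving $K$ and reaching $\mathcal G$ within $H$ steps of the start.*

**Definition 2** (Bottleneck)**.** *Let $P_K^\pi$ and $V_K^\pi$ be the contributions to $P^\pi$ and $V^\pi$ of the trajectories that do not leave $K$. The set $K$* supports *$(p,\lambda)$ if some policy has $P_K^\pi\ge p$ and $V_K^\pi\le\lambda P_K^\pi$. For $p>0$,*

$$\ell(p,\lambda)=\min\{\operatorname{leak}(K):K\text{ does not support }(p,\lambda)\}.$$

The empty set supports no target, so the minimum exists. Below, $p,\varepsilon,\delta\in(0,1]$ and $\lambda>0$. The notation $\tilde O(X)$ hides factors polynomial in $\log(dHX/\delta)$.

**Theorem 1** (Sufficiency)**.** *Under Assumption 1, there is an algorithm with inputs $p,\lambda,\varepsilon,\delta,\mu,H$ for which the following holds with probability at least $1-\delta$. Any policy it outputs attains $(p/(1+\varepsilon),(1+\varepsilon)\lambda)$. If $\ell(p,\lambda)>0$, it outputs a policy after*

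$$\tilde O\!\left(\frac{n\,d^{10}}{\varepsilon^2}\left(\frac1{\ell(p,\lambda)}+\frac{1+B/\lambda}{\varepsilon p}\right)\right)\tag{1}$$

*flights. Up to the same logarithmic factors, each flight has at most $nH^2$ steps. The number of operations on real numbers is polynomial in $H$ and in (1).*

Section 4 proves this theorem. For the converse, we consider two kinds of *competitor*. Both may depend arbitrarily on $M$, and both make flights of at most $H$ steps.

- A **label-blind** competitor is any learner that is run on a copy of $M$ whose action names have been permuted, uniformly and independently at each state. Here we require $M$ acyclic and $\mu$ uniform. If $H\ge n$, the step limit is no restriction.
- A **cautious** competitor is run on $M$ itself, with $M$ and $\mu$ arbitrary. Every policy it flies or outputs must play $\mu$ at the states that have not yet appeared in a log.

On acyclic MDPs, the first kind includes every learner whose guarantee does not depend on how actions are named. We say that a policy *escapes* $K$ when it succeeds along a trajectory that leaves $K$.

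**Lemma 1.** *If $\pi$ attains $((1+\varepsilon)p,\lambda/(1+\varepsilon))$ and escapes $K$ with probability at most $\varepsilon p$, then $K$ supports $(p,\lambda)$.*

*Proof.* We have $P_K^\pi\ge P^\pi-\varepsilon p\ge P^\pi/(1+\varepsilon)\ge p$, and $V_K^\pi\le\lambda P^\pi/(1+\varepsilon)\le\lambda P_K^\pi$. □

**Theorem 2** (Necessity)**.** *Under Assumption 1, suppose a label-blind or cautious competitor makes at most $N$ flights and attains $((1+\varepsilon)p,\lambda/(1+\varepsilon))$ with probability at least $1/2$. Then*

$$1/\ell(p,\lambda)\le\max\{4N,\;4/(\varepsilon p)\}.$$

*Proof.* Otherwise some $K$ that does not support $(p,\lambda)$ has $N\operatorname{leak}(K)<1/4$ and $\operatorname{leak}(K)<\varepsilon p/4$. Consider the *censored run*, in which every log that leaves $K$ is replaced by a report of failure. We claim that each policy flown or output in this run behaves as a $K$-policy until it meets a dead-end.

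A cautious competitor never sees a non-goal state outside $K$, so the claim holds by definition. For a label-blind competitor, the law of the censored feedback depends only on the permutations inside $K$. Each policy it chooses is therefore independent of the permutations outside $K$. Condition on that policy and on the permutations inside $K$. By acyclicity, a state outside $K$ that is neither a goal nor a dead-end is visited at most once. Its permutation is independent of the trajectory so far, so the action actually executed there is uniform. This proves the claim.

The real and censored runs coincide until a log is censored, which has probability at most $N\operatorname{leak}(K)<1/4$. The output of the censored run has expected escape probability at most $\operatorname{leak}(K)$, because successful trajectories have at most $B\le H$ steps. By Markov's inequality, its escape probability exceeds $\varepsilon p$ with probability less than $1/4$.

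Hence, with positive probability, the real output attains its target and escapes $K$ with probability at most $\varepsilon p$. Support does not depend on action names, so this contradicts Lemma 1. □

Applying both theorems to the target $(p/(1+\varepsilon),(1+\varepsilon)\lambda)$ gives the following.

**Corollary 1** (Instance optimality)**.** *Under Assumption 1, suppose a label-blind or cautious competitor attains $(p,\lambda)$ with $N$ flights and probability at least $1/2$. Then, with probability at least $1-\delta$ and without knowledge of $T$, $c$ or $N$, our algorithm attains $(p/(1+\varepsilon)^2,(1+\varepsilon)^2\lambda)$ within the bound (1), with $N$ in place of $1/\ell$.*

On a cyclic MDP, our flights may be longer than the competitor's. If the budget physically limits every flight, the results should be applied to $M_B^+$, which has $O(nB)$ states.

## 4 Policy Learning

The true transition probabilities cannot be recovered, so we learn edge weights whose products give the probabilities of logs. The construction has three layers. The outer layer grows $K$ and improves the ways into and out of its states. The middle layer measures individual edges. The inner layer corrects the errors that build up along long paths.

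Fix $\gamma\in(0,1/10]$ and $\xi\in(0,1]$. The main step is the following.

**Theorem 3** (Model)**.** *Algorithm 1 below makes $\tilde O(nd^{10}/(\gamma^2\xi))$ flights. It returns a set $K$ and predictions $\hat{\mathbb P}^\pi$ that vanish on trajectories leaving $K$. With probability at least $1-\delta$, for every $K$-policy $\pi$ and every set $E$ of trajectories that reach $\mathcal G$ within $H$ steps,*

$$\mathbb P^\pi(E)\le e^{2\gamma}\hat{\mathbb P}^\pi(E)+\xi,\qquad \hat{\mathbb P}^\pi(E)\le e^{2\gamma}\mathbb P^\pi(E)+\xi .\tag{2}$$

*In particular, $\operatorname{leak}(K)\le\xi$.*

### The Leg Graph

For each $s\in K$, the algorithm stores two policies with step limits.

- The *approach* $\alpha_s$ starts at $s_0$ and either hands over control at $s$ or abandons. Let $f(s)$ be the probability that it hands over. The approach to $s_0$ hands over at once.
- The *return* $\rho_s$ starts at $s$ and reaches $\mathcal G$ with probability $b(s)$. At goals, the return is empty and $b=1$.

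To abandon a flight means to ignore its outcome, so no give-up action is needed. Stored policies are fixed programs, and replacing one does not alter those built from it earlier. The product $q(s)=f(s)b(s)$ can be estimated by flying $\alpha_s$ and then $\rho_s$.

A *leg* $(s,a)$, for $s\in K$, plays $a$ and then follows $\mu$ until the state is in $K\cup\mathcal G$. It is abandoned if this takes more than $H$ steps in total. A completed leg is an *edge* $e=(s,a,s',\iota)$, where $s'$ is its endpoint and $\iota$ says whether it was *direct* (one step) or *indirect* (through states outside $K$). There are at most $d$ edges. If $L(e)$ is the probability that leg $(s,a)$ yields $e$, define

$$w(e)=L(e)\,b(s')/b(s).$$

We identify a path $x$ with its vector of edge counts when convenient, and write $W(x)$ for the product of its weights.

A *plan* from $s$ with horizon $h$ is a policy on this graph that uses at most $h$ legs. After each path it picks an action, *stops*, or abandons. Let $\pi(x)$ be the product of the probabilities of its choices along $x$, including a final stop. Its *value* is $\sum_x\pi(x)W(x)$.

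To fly a plan, run $\alpha_s$, then the plan, then the return of the vertex where it stops. If the goal is reached in this way, we say that the stopped path is *recorded*. The learner can read this path from the log, since it draws the plan's coins before launch. The factors $b$ telescope, so

$$\mathbb P(x\text{ is recorded})=q(s)\,\pi(x)\,W(x).\tag{3}$$

Weights out of a state can sum to more than one. A plan of value $2$, followed by the stored returns, is a new return that is twice as good as $\rho_s$.

### Parameters and Estimates

Let $J=d+1+\max\{j:1.02^j\le(1+4jH^2)^d\}$, so that $J=O(d\log(dH))$. Set

$$\eta=\frac{\xi}{100n},\quad \eta'=\frac{\eta}{120d},\quad \tau=\frac{\eta}{100H},\quad \Lambda=2\ln\frac{3000}{\tau},$$

$$r=\frac{\gamma}{10^5Jd^{3/2}\Lambda},\qquad \kappa=\frac{r\sqrt{\eta'}}{10^5J}.$$

All estimates use the median-of-means estimator on a fresh batch of flights. From $O(\kappa^{-2}\log(1/\delta'))$ independent copies of a real variable $Y$, it returns $\mathbb EY$ within $\kappa\sqrt{\mathbb EY^2}$ with probability at least $1-\delta'$ (Lugosi and Mendelson 2019). We take $\delta'$ to be $\delta$ divided by a bound on the number of estimates, and argue on the event that all estimates are accurate. In particular, a probability $z$ is estimated within $\kappa\sqrt z$.

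The algorithm runs in *phases*, during which $K$, the approaches and the returns are fixed. Each phase consists of *rounds*. Within a phase, the algorithm keeps a set of *measured* edges, estimates $\hat\varphi(e)$ of $\ln w(e)$ on these edges, and a matrix $\Gamma\succeq I$ indexed by them. Let $\Delta=\ln w-\hat\varphi$ be the error vector, and write

$$\|\Delta\|_\Gamma=\sqrt{\Delta^\top\Gamma\Delta},\qquad \|x\|=\sqrt{x^\top\Gamma^{-1}x}.$$

We maintain two invariants, which Lemmas 2–4 assume:

$$q(s)\ge\eta\ \text{ for all }s\in K,\qquad \|\Delta\|_\Gamma\le r.\tag{4}$$

By the first, the estimate $\hat q(s)$ is within a factor $e^{\gamma}$ of $q(s)$.

If $x$ uses only measured edges, put $\hat W(x)=e^{\hat\varphi\cdot x}$ and $W_0(x)=W(x)$. Otherwise both are zero. The *predicted value* of a plan uses $\hat W$ in place of $W$. Unless stated otherwise, plans computed from predictions abandon after any unmeasured edge.

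### From Edges to Long Paths

An error of $r$ per edge could grow to $rH$ along a path. The following test detects when it does not.

Let $u_1,\dots,u_k$ be the rows of $\Gamma^{-1/2}$, so that $\|x\|^2=\sum_i(u_i\cdot x)^2$. Their entries lie in $[-1,1]$. Round these entries toward zero to multiples of $1/H$, obtaining $\tilde u_i$. Then $|u_i\cdot x-\tilde u_i\cdot x|\le1$ on paths of at most $H$ edges. An *$i$-test* is a plan that stops the first time $|\tilde u_i\cdot x|\ge2$, and at no other time.

**Definition 3** (Tame horizon)**.** *A horizon $h$ is* tame *if, from every $s\in K$:*

- *(T1) every plan with horizon $h$ has predicted value at most $4$;*
- *(T2) for each $i$, every $i$-test with horizon $h$ has predicted value at most $1/50$.*

Horizon $0$ is tame. Backward induction checks both conditions and finds a violating plan if there is one. For (T2), it augments the state with the running sum $\tilde u_i\cdot x$, which takes $O(H)$ values.

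**Lemma 2** (Extrapolation)**.** *Let $1\le h\le H$. Suppose $h-1$ is tame and (T1) holds at horizon $1$. Then every plan with horizon $h$ satisfies*

$$\sum_x\pi(x)\hat W(x)\,e^{\|x\|/\sqrt d}\le3000.\tag{5}$$

*Moreover, for every set $\mathcal X$ of paths,*

$$\sum_{\mathcal X}\pi W_0\le e^\gamma\sum_{\mathcal X}\pi\hat W+\tau,\qquad \sum_{\mathcal X}\pi\hat W\le e^\gamma\sum_{\mathcal X}\pi W_0+\tau.\tag{6}$$

*Proof.* We may assume $k\ge1$. Fix $i$, and let $\Psi$ be the maximum of $\sum_x\pi(x)\hat W(x)e^{|\tilde u_i\cdot x|}$ over all starts and all plans with horizon $h-1$. It is finite and at least $1$.

Paths with no prefix $y$ satisfying $|\tilde u_i\cdot y|\ge2$ contribute at most $4e^2$, by (T1). Cut every other path at its first such prefix, where $|\tilde u_i\cdot y|\le3$. These prefixes are the stopped paths of an $i$-test, and each continuation is again a plan. Hence $\Psi\le4e^2+(e^3/50)\Psi$, which gives $\Psi\le50$.

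One more initial leg multiplies this bound by at most $4e$. Replacing $\tilde u_i$ by $u_i$ multiplies it by at most $e$. So $\sum\pi\hat We^{|u_i\cdot x|}\le1500$ at horizon $h$. Since $t\mapsto\cosh\sqrt t$ is convex,

$$e^{\|x\|/\sqrt d}\le2\cosh\big(\|x\|/\sqrt k\big)\le\frac2k\sum_i\cosh(u_i\cdot x),$$

and (5) follows.

Put $z=\|x\|/\sqrt d$. By (4), $|\Delta\cdot x|\le r\|x\|\le\gamma z/\Lambda\le z/2$. If $z\le\Lambda$, then $W_0(x)$ and $\hat W(x)$ agree within a factor $e^\gamma$. If $z>\Lambda$, both are at most $\hat W(x)e^ze^{-\Lambda/2}$. By (5), paths of the second kind contribute at most $3000e^{-\Lambda/2}=\tau$. □

### Refining the Weights

Suppose the least non-tame horizon satisfies (T1) but violates (T2), with an $i$-test $\pi$ from $s$ as witness. Lemma 2 still applies at this horizon. Compute the predicted moments

$$\hat x=\sum_x\pi(x)\hat W(x)\,x,\qquad G=\sum_x\pi(x)\hat W(x)\,xx^\top$$

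by forward recursion on the augmented states.

Let $\bar x=\sum_x\pi(x)W_0(x)\,x$ be the true first moment. Fly $\pi$, and let $X$ be the count vector of the recorded path, or $0$ if there is none. By (3), $\mathbb EX=q(s)\bar x$. Estimate $\mathbb EX$ in the coordinates $u_i\cdot X$, and divide by $\hat q(s)$ to obtain an estimate $\tilde x$ of $\bar x$. Then update

$$\Gamma'=\Gamma+G,\qquad\hat\varphi'=\hat\varphi+(\Gamma')^{-1}(\tilde x-\hat x).\tag{7}$$

**Lemma 3** (Refinement)**.** *Update (7) increases $\|\Delta\|_\Gamma$ by at most $r/J$ and multiplies $\det\Gamma$ by at least $1.02$. Also $\operatorname{tr}G\le4H^2$.*

*Proof.* For $j=1,2,3$ and $z\ge0$, we have $z^je^{z/2}\le11e^z$. So (5) and $|\Delta\cdot x|\le z/2$ give

$$\sum_x\pi(x)\hat W(x)\,e^{|\Delta\cdot x|}\,\|x\|^j\le33000\,d^{j/2}.\tag{8}$$

By (8) with $j=2$, the estimate of $\mathbb EX$ has error at most $\kappa\sqrt{33000\,d\,q(s)}$ in the norm $\|\cdot\|$. By (8) with $j=1$, $\|\bar x\|\le33000\sqrt d$. The relative error of $\hat q(s)$ is at most $\kappa/\sqrt\eta$. Together,

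$$\|\tilde x-\bar x\|\le67000\,\kappa\sqrt{d/\eta}\le r/(2J).$$

Next, $W_0=\hat We^{\Delta\cdot x}$ and $|e^t-1-t|\le\frac12t^2e^{|t|}$. So (8) with $j=3$ gives

$$\|\bar x-\hat x-G\Delta\|\le16500\,d^{3/2}r^2\le r/(2J).$$

Thus $\tilde x-\hat x=G\Delta+\zeta$ with $\|\zeta\|\le r/J$. The new error is $\Delta'=(\Gamma')^{-1}(\Gamma\Delta-\zeta)$. Since $\Gamma'\succeq\Gamma$,

$$\|\Delta'\|_{\Gamma'}\le\|\Gamma\Delta-\zeta\|\le\|\Delta\|_\Gamma+r/J.$$

Every stopped path of the test has $\|x\|\ge|u_i\cdot x|\ge1$, and its predicted value exceeds $1/50$. Hence

$$\det\Gamma'/\det\Gamma\ge1+\operatorname{tr}(\Gamma^{-1}G)=1+\sum_x\pi(x)\hat W(x)\|x\|^2\ge1.02.$$

Finally, count vectors have Euclidean norm at most $H$, so (T1) gives $\operatorname{tr}G\le4H^2$. □

### Measuring Rare Edges

An edge of tiny weight can matter if its leg can be tried many times. We measure it by racing it against a coin of known bias.

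Suppose $H$ is tame, and fix $s\in K$ and $a\in A$. For a policy from $s$ with horizon $H$, let $\pi(y,a)$ be the product of the probabilities of its choices along $y$ and of then choosing $a$. Let

$$Z=\max_\pi\sum_y\pi(y,a)\hat W(y),$$

where $y$ ranges over paths from $s$ to $s$ with fewer than $H$ edges. This is the largest predicted weighted number of plays of $(s,a)$. Backward induction computes it, and $Z\ge1$.

The *probe* of $(s,a)$ follows a maximizing policy, with two stopping rules:

- Just before each play of $(s,a)$, it stops with probability $t=1/(2Z)$. Let $z_0$ be the probability of recording such a stop.
- It stops when a play of $(s,a)$ yields an unmeasured edge $e$. Let $z_e$ be the probability of recording such a stop.

**Lemma 4** (Probes)**.** *For each unmeasured edge $e$ of the leg $(s,a)$,*

$$w(e)=\frac{t}{1-t}\cdot\frac{z_e}{z_0},\qquad z_0\ge\eta/5 .\tag{9}$$

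*Any plan from $s$ with horizon $H$ that stops only when $e$ is its first unmeasured edge, and right after that edge, has value at most $6z_e/q(s)$.*

*Proof.* Let $j(y)$ count the plays of $(s,a)$ in $y$, and let $Z_t=\sum_y\pi(y,a)(1-t)^{j(y)}W_0(y)$ for the maximizing policy. By (3),

$$z_0=q(s)\,t\,Z_t,\qquad z_e=q(s)(1-t)Z_t\,w(e).$$

This gives the formula for $w(e)$.

From any play of $(s,a)$ onward, the policy is again a policy from $s$. Counting pairs of plays therefore gives $\sum_y\pi(y,a)j(y)\hat W(y)\le Z^2$. So the predicted counterpart of $Z_t$ is at least $Z-tZ^2=Z/2$.

For each length of $y$, the corresponding part of any of these sums is the value of a plan. Applying (6) to the $H$ lengths gives $Z_t\ge e^{-\gamma}(Z/2-H\tau)\ge0.4Z$. Hence $z_0\ge q(s)/5$ and $z_e\ge q(s)Zw(e)/5$.

In the same way, every policy has $\sum_y\pi(y,a)W_0(y)\le e^\gamma Z+H\tau\le1.2Z$. Multiplying by $w(e)$ proves the last claim. □

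### Complete Algorithm

An *exit plan* is a plan from $s_0$ that stops only right after its first indirect edge. The best plans in steps (d) and (e) are found by backward induction.

**Algorithm 1: Learning a model from survivors**

1. Estimate the probability that $\mu$ reaches $\mathcal G$ within $H$ steps. If the estimate is below $2\eta$, return $K=\emptyset$ and $\hat{\mathbb P}=0$. Otherwise let $K=\{s_0\}$, and let $\rho_{s_0}$ play $\mu$ for $H$ steps.
2. *New phase.* Estimate $q(s)$ for all $s\in K$. Declare all edges unmeasured, with $\Gamma$ empty.
3. *New round.* Perform the first step that applies.
   - **(a) Return.** The least non-tame horizon $h\le H$ violates (T1), with a witness from $s$. Replace $\rho_s$ by this plan followed by the stored returns. Go to 2.
   - **(b) Refine.** The least non-tame horizon $h\le H$ violates (T2). Apply (7). Go to 3.
   - **(c) Measure.** Fly all probes. If some $z_e$ is estimated to be at least $\eta'$, declare $e$ measured and obtain $\hat\varphi(e)$ from (9). Extend $\Gamma$ by a diagonal entry $1$. Go to 3.
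   - **(d) Approach.** For some $s\ne s_0$ in $K$, a plan from $s_0$ that stops only at $s$ has predicted value at least $4\hat q(s)/\hat q(s_0)$. Make it the new $\alpha_s$. Go to 2.
   - **(e) Discover.** An exit plan has predicted value at least $4n\eta/\hat q(s_0)$. Fly it. For each $v\notin K$, estimate the probability of recording a path whose last leg first steps to $v$. Add to $K$ the state $v$ with the largest estimate. Its approach follows the plan until the trajectory leaves the old $K$, and hands over if it is then at $v$. Its return completes the leg and runs the stored return. Go to 2.
   - **(f) Finish.** Return $K$ and $\hat{\mathbb P}^\pi(E)=\hat q(s_0)\sum_x\pi(x)\hat W(x)$. The sum is over the trajectories in $E$ that stay in $K$, viewed as paths of direct edges.

We now prove Theorem 3.

**Convergence.** After $j$ refinements in a phase, Lemma 3 gives $1.02^j\le\det\Gamma\le(1+4jH^2)^d$. There are at most $d$ measurements, and they leave the determinant unchanged. So a phase has at most $J$ rounds.

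In step (c), both $z_e$ and $z_0$ are at least $\eta'/2$, so the new coordinate of $\Delta$ has absolute value at most $r/J$. With Lemma 3, each round adds at most $r/J$ to $\|\Delta\|_\Gamma$. This maintains the second invariant.

Each step that starts a new phase makes progress:

- In (a), the witness has true value at least $2$. For $h\ge2$ this follows from (6). For $h=1$ it follows from $|\Delta(e)|\le r$. So $q(s)$ at least doubles.
- In (d), by (3) and (6), the new $q(s)$ is at least $e^{-\gamma}(4e^{-2\gamma}q(s)-\tau)\ge2q(s)$.
- In (e), a path is recorded with probability at least $e^{-\gamma}(4e^{-\gamma}n\eta-\tau)\ge3n\eta$. Some state accounts for at least $3\eta$ of this, so the selected state $v$ accounts for at least $\eta$. By the Markov property, $q(v)\ge\eta$.

No other value of $q$ changes. This maintains the first invariant. Since $q\le1$, there are $O(n\log(1/\eta))$ phases. We halt the algorithm if this bound is exceeded, which can happen only after an inaccurate estimate.

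**Correctness.** If the algorithm returns in step 1, the only $K$-policy is $\mu$. It reaches $\mathcal G$ within $H$ steps with probability at most $3\eta\le\xi$, so (2) holds.

Otherwise it finishes with $H$ tame and steps (c), (d) and (e) inapplicable. All plans below have horizon $H$. By (6) and Lemma 4:

1. every plan has $\sum\pi W_0\le5$;
2. a plan from $s_0$ that stops only at its first visit to $s$ has $q(s_0)\sum\pi W_0\le6q(s)$;
3. an exit plan has $q(s_0)\sum\pi W_0\le5n\eta$;
4. for an unmeasured edge $e$ out of $s$, we have $z_e\le2\eta'$, so the plans of Lemma 4 have value at most $12\eta'/q(s)$.

Let $U(s')$ be the largest value of a plan from $s'$ that stops only right after its first unmeasured edge. Split its paths according to that edge $e$, and cut each at its first visit to the source of $e$. Facts 1 and 4, and then facts 2 and 4, give

$$U(s')\le60\,d\eta'/\eta=\tfrac12,\qquad q(s_0)\,U(s_0)\le72\,d\eta'\le\eta .$$

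Let $R$ be the largest true value of any plan from any state of $K$. By (3), $1\le R\le1/\eta$. Cutting paths after their first unmeasured edge gives $R\le5+R/2$, so $R\le10$. In other words, every stored return is within a factor $10$ of the best $H$-step $K$-policy, including policies that use edges never observed.

A $K$-policy induces a plan from $s_0$ that stops at goals. What it observes inside indirect legs acts only as private randomness, because the law of the next leg depends only on $(s,a)$. A trajectory of at most $H$ steps has at most $H$ legs, each of at most $H$ steps. Since $f(s_0)=1$, a path $x$ to a goal has probability $q(s_0)\pi(x)W(x)$.

Consider the paths to a goal that contain an unmeasured or indirect edge, and cut each after its first such edge. By fact 3 and the bound on $U(s_0)$, their total probability is at most

$$R\,(\eta+5n\eta)\le60n\eta=0.6\,\xi.$$

The remaining paths are exactly the trajectories that stay in $K$ and use only measured edges. For these, (6) and the accuracy of $\hat q(s_0)$ give (2).

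**Complexity.** There are $\tilde O(n)$ phases, each of $\tilde O(d)$ rounds, and each round flies $O(n|A|)$ batches. A batch has $\tilde O(\kappa^{-2})=\tilde O(nd^8/(\gamma^2\xi))$ flights. The total is $\tilde O(nd^{10}/(\gamma^2\xi))$. A plan or an approach takes at most $H^2$ steps, and each phase lengthens the longest return by at most $H^2$. So flights have $O(nH^2\log(1/\eta))$ steps. Apart from processing flights, a round takes $\operatorname{poly}(d,H)$ operations. This proves Theorem 3. □

### Planning in the Learned Model

*Proof of Theorem 1.* Let $\gamma=\varepsilon/21$. For $j=0,1,\dots$, run Algorithm 1 with

$$\xi=2^{-j}\gamma p\min\{1,\lambda/B\}$$

and failure probability $2^{-j-1}\delta$. Let $\hat P^\pi$ and $\hat V^\pi$ be the predicted counterparts of $P^\pi$ and $V^\pi$. Stop as soon as some $K$-policy satisfies

$$\hat P^\pi\ge e^{-4\gamma}p,\qquad\hat V^\pi\le e^{7\gamma}\lambda\hat P^\pi,\tag{10}$$

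and output that policy.

This test is a linear program. Take variables $y(s,k,a)\ge0$ for $s\in K$ and accumulated cost $0\le k<B$, subject to

$$\sum_ay(s,k,a)=\hat q(s_0)\mathbf 1_{(s,k)=(s_0,0)}+\sum_ey\big(s',k-c(s',a',s),a'\big)\,e^{\hat\varphi(e)}.$$

The last sum is over the measured direct edges $e$ from a leg $(s',a')$ to $s$, and terms with a negative cost index are zero. The costs of these edges have appeared in logs. Both $\hat P$ and $\hat V$ are linear in $y$. Every policy induces a solution. Conversely, playing $a$ in proportion to $y(s,k,a)$, and $\mu$ outside $K$, reproduces a given solution, by induction on $k$. The weights need not be probabilities for this argument.

Since $V^\pi=\sum_{k=0}^{B-1}\mathbb P^\pi(\text{success},\,C>k)$, the inequalities (2) extend to $V$ and to $V_K$, with additive error $B\xi\le\gamma p\lambda$. So any $K$-policy satisfying (10) has

$$P^\pi\ge e^{-2\gamma}(\hat P^\pi-\gamma p)\ge e^{-4\gamma}\hat P^\pi\ge e^{-8\gamma}p,$$

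$$V^\pi\le e^{9\gamma}\lambda\hat P^\pi+\gamma p\lambda\le e^{10\gamma}\lambda\hat P^\pi\le e^{14\gamma}\lambda P^\pi.$$

As $e^{14\gamma}\le1+\varepsilon$, any output attains the stated target.

Finally, suppose $\xi<\ell(p,\lambda)$. Then $\operatorname{leak}(K)<\ell(p,\lambda)$, so $K$ supports $(p,\lambda)$. Changing a supporting policy to $\mu$ outside $K$ does not affect $P_K$ or $V_K$. For the resulting $K$-policy, (2) gives

$$\hat P^\pi\ge e^{-4\gamma}P_K^\pi,\qquad\hat V^\pi\le e^{3\gamma}\lambda P_K^\pi,$$

so (10) is feasible. The numbers of flights grow geometrically in $j$, and their sum is (1). □

## 5 Domains

### Narrow and Wide Bottlenecks

**Combination Lock.** Take a chain of $k$ states in which one action advances and all others crash. With uniform $\mu$, we have $\ell\le\operatorname{leak}(\emptyset)\le|A|^{-k}$. By Theorem 2, exponentially many flights are needed. With crash logs, $k|A|$ flights would suffice.

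The next two conditions exclude such bottlenecks for every attainable target, up to the slack $\varepsilon$. Under either of them, Theorem 1 learns any point of the true Pareto front with polynomially many flights.

**Proposition 2.** *Suppose some policy attains $((1+\varepsilon)p,\lambda/(1+\varepsilon))$.*

- *(Rescue.) Suppose that from every state, $\mu$ reaches $\mathcal G$ within $H-B$ steps with at least $\beta$ times the best goal probability from that state. Then $\ell(p,\lambda)\ge\beta\varepsilon p$.*
- *(Airdrop.) Suppose $\mu$ is uniform and $H>B$, and every non-goal state that is not a dead-end can be entered from $s_0$ in one step with probability at least $\beta$. Then $\ell(p,\lambda)\ge\beta\varepsilon p/(|A|^2B)$.*

*Proof.* Let $K$ fail to support $(p,\lambda)$. By Lemma 1, the given policy escapes $K$ with probability more than $\varepsilon p$. For the first claim, follow this policy until it leaves $K$, and then play $\mu$.

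For the second, split the escaping trajectories by the time of their last visit outside $K$, which has at most $B$ possible values. There must be a state $v\notin K$, an action $a$ and a continuation that stays in $K$ and reaches $\mathcal G$ within $B$ steps of $v$, with probability at least $\varepsilon p/B$. A $K$-policy can enter $v$ with probability at least $\beta/|A|$. It then plays $a$ with probability $1/|A|$ and follows that continuation. □

The airdrop condition allows the fallback's chance of survival to be exponentially small from most states. A lock is then opened from its far end, one return at a time.

### Cyclic Domains

On cyclic MDPs, Corollary 1 covers only cautious competitors. No algorithm could cover all learners, because a drone can work out the action names during a single flight.

**Proposition 3.** *For every $k$, there are $2^k$ cyclic MDPs with $3k+2$ states, two actions, unit costs and $B=144k^2$ with the following properties. On each, a learner that knows the MDP up to action names achieves success probability $3/4$ with no training flights. Any single learner that achieves success probability $1/2$ on each, with probability at least $1/2$, needs at least $2^{k-1}-2$ flights.*

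*Proof.* Fix $\sigma\in\{0,1\}^k$. At state $x_i$, for $i\le k$, action $a\in\{0,1\}$ *commits* with probability $1/(8k)$. Otherwise it moves to a state $y_{i,a}$, which leads back to $x_i$. A commitment advances to $x_{i+1}$ if $a=\sigma_i$, and crashes otherwise. The initial state is $x_1$ and the goal is $x_{k+1}$.

A policy that knows $\sigma$ tries either action at $x_i$, reads the action's true name from $y_{i,a}$, and then repeats $\sigma_i$. It crashes with probability at most $1/8$. Its expected length is at most $k(2+16k)\le18k^2$, so it exceeds the budget with probability at most $1/8$.

Now draw $\sigma$ uniformly. A goal-reaching trajectory is possible for only one $\sigma$, and it then has the same probability as in the MDP where every commitment advances. So a fixed policy reaches the goal with average probability at most $2^{-k}$.

Compare the learner with its run on all-failure feedback, which is independent of $\sigma$. The two runs differ with probability at most $N2^{-k}$. By Markov's inequality, the output of the all-failure run has success probability at least $1/2$ with probability at most $2^{1-k}$. Hence $(N+2)2^{-k}\ge1/2$. □

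## 6 Conclusion and Future Work

Conditional cost can be optimized from the trajectories that it counts, while penalized cost cannot. Under integer costs and a budget, and with $1+\varepsilon$ slack, the price of losing the crash logs is the inverse of one cut quantity, up to a polynomial factor and an additive term. This is optimal among all label-blind learners on acyclic MDPs. On cyclic MDPs it is optimal among cautious learners, provided our flights may be longer than theirs.

The polynomial in (1) is large, and we have neither optimized it nor run experiments. Its true order is open. Two other questions remain: whether the longer flights on cyclic MDPs can be avoided without passing to $M_B^+$, and whether a similar cut governs factored models.
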